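# An exact decomposition for pursuit evasion games with many cooperating one-dimensional pursuers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formulae that recover the value of a pursuit evasion game from games with few pursuers break down when the whole team has to cooperate. We give an exact decomposition that allows such cooperation. It applies to finite horizon games in which $m$ identical pursuers, each with a scalar state and nonlinear, control-affine dynamics, oppose an evader with a $d$-dimensional state. The cost is the distance from a scalar output of the evader to the nearest pursuer, either at the final time or at its worst over time. Neither side is assumed to be faster. The value is an upper envelope of $m+1$ functions evaluated at pairs of pursuer positions, and each function is the value of a one-player problem in dimension $d+2$. These functions also yield nearly optimal strategies for both sides.

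As a consequence we solve in closed form the linear interception game with bounded controls, scalar miss distance, a common final time and any number of identical pursuers. We also characterize the number of equally fast guards needed to hold a closed curve against one evader. The general problem becomes NP-hard if the pursuers are allowed to differ, or to have planar states.

## I. Introduction

The value of a pursuit evasion game is characterized by a Hamilton-Jacobi-Isaacs (HJI) equation [3], [4], [5]. The dimension of this equation grows with the number of pursuers, so direct solution is limited to very small teams. The survey [6] reviews the methods used for larger ones.

Festa and Vinter [1] asked whether such a game can be decomposed into problems of low dimension. They showed that the value is the lower envelope of the one-pursuer values when the Hamiltonian satisfies a restricted convexity condition. In [2] they showed that this formula fails already on the line, when the evader is between two pursuers. For reach-avoid games with a convex target and pursuers no slower than the evader, Zhao and Ji [7] recover the value from sub-teams of bounded size. They also show that no such bound exists for sufficiently slow pursuers. Other exact decompositions split the dynamics into subsystems [8], or a composite objective into simpler ones [9].

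The difficulty is visible in the linearized interception game, where each pursuer is described by one scalar, its predicted miss. The one-pursuer case is classical [10]. Le Ménec [11] and Hayoun and Shima [12] gave analytic solutions for two strong pursuers. Ganebny, Kumkov, Le Ménec and Patsko [13] computed level sets numerically for two possibly different pursuers, including weak ones and ones whose advantage changes in time. Conditions for point capture by larger teams are given in [14]. To our knowledge, the value has not been determined for an arbitrary number of pursuers of arbitrary strength, even identical ones.

A related problem is that of guarding a closed curve. Abel et al. [15] give exact solutions for particular shapes and approximation algorithms with one guard, and hardness results for many guards in more general domains. Otte and Groß [16] treat many guards against an attacker starting on the boundary of a cylinder.

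Our approach decomposes the evader's ways of winning. We ask what cost the evader can force if at most $k-1$ pursuers lie between two positions $p$ and $q$. A recursion in $k$ gives a lower bound $W_k$ for this cost, by solving optimal stopping problems in the variables $p$, $q$ and the evader's state. The main result is that, for identical pursuers with scalar states $y_1\le\dots\le y_m$, these bounds determine the game:
$$u(t,z,y)=\max_{0\le i<j\le m+1}W_{j-i}(t,z,y_i,y_j),\qquad y_0=-\infty,\quad y_{m+1}=+\infty .$$
The functions $W_k$ do not depend on $m$, and the formula holds even when every pursuer is indispensable. We deduce it (Theorem 3.5) from a result for possibly different scalar pursuers with pairwise monotone costs (Theorem 3.1). Section IV treats the interception and guarding problems, and the hardness of two generalizations.

Several ideas come from elsewhere. Sublattices of a product of chains are determined by their two-dimensional projections [17], [18]. In discrete settings, this kind of structure makes quantified constraint problems tractable [19], [20], and Lemma 3.3 is a version of the underlying consistency argument. The pursuers' strategy uses the stable bridges and guides of [4], and our iteration is related to programmed iteration [21]. A discrete tracking game with many guards on a tree is solved by linear programming in [22]. What is added here is that the Isaacs evolution preserves the pairwise structure and reduces to a closed system of one-player problems.

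## II. The game and its Hamilton-Jacobi-Isaacs equation

The state consists of an evader component $z\in\mathbb R^d$, where $d=0$ is allowed, and scalars $y_1,\dots,y_m$. On $[t,T]\subset[0,T]$ it obeys
$$z'=f(s,z,b),\qquad y_i'=-g_i(s,z,y_i)\,a_i+h_i(s,z,y_i,b). \tag{1}$$
The pursuers choose $a_i\in[-1,1]$, and the evader chooses $b$ in a compact set $B$. The $y_i$ may be absolute or relative positions. The evader must keep $z$ in a closed set $Z$, possibly all of $\mathbb R^d$. Write $\mathcal A$ for the measurable pursuer controls, and $\mathcal B(t,z)$ for the measurable evader controls that respect this constraint. We assume:

**(H)** The functions $f,g_i,h_i$ are bounded, continuous, and Lipschitz in time and state uniformly in $b$. Moreover $g_i\ge0$, and $\mathcal B(t,z)\neq\emptyset$ for all $(t,z)\in[0,T]\times Z$.

The pursuers minimize, and the evader maximizes,
$$J=\sup_{t\le s\le T}\Phi(s,z(s),y(s)).$$
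Our main interest is in the *distance cost*
$$\Phi(s,z,y)=\sup_{\theta\in\Theta(s,z)}\ \min_i|\theta-y_i|, \tag{2}$$
where $\Theta(s,z)\subset\mathbb R$ is the set of points to be covered and $\sup\emptyset=0$. Taking $\Theta(s,z)=\{e(z)\}$ at all times gives the worst tracking error for the output $e$. Taking $\Theta$ empty before time $T$, and $\{e(z)\}$ at time $T$, gives the terminal miss.

Let $\Gamma$ and $\Delta$ be the sets of non-anticipative strategies of the pursuers and of the evader. The game has value $u(t,z,y)$ if
$$\inf_{\alpha\in\Gamma}\ \sup_{b}J(\alpha[b],b)=\sup_{\beta\in\Delta}\ \inf_{a}J(a,\beta[a])=u(t,z,y).$$
For the terminal miss with $Z=\mathbb R^d$, the associated HJI equation is
$$\partial_tu+\max_{b\in B}\Big\{f\cdot D_zu+\sum_ih_i\,\partial_{y_i}u\Big\}-\sum_ig_i\,|\partial_{y_i}u|=0. \tag{3}$$
It has $d+m$ space variables, and its Hamiltonian is in general neither convex nor concave.

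Two simple classes of strategies will suffice.

- A pursuer strategy is *sampled, with step* $\delta=(T-t)/N$, if its control on each interval $[t+k\delta,t+(k+1)\delta)$ depends only on $b$ before that interval.
- An evader strategy *uses $n$ observations* if it follows an open-loop control until a chosen time, tests whether one pursuer coordinate is at least a chosen number, and continues according to the answer, making at most $n$ tests.

A strategy of either kind can be played against any non-anticipative strategy of the opponent. Indeed, the outcome is determined successively on finitely many intervals, on each of which one player's control is fixed in advance. Therefore, to prove that the value exists and equals $U$, it suffices to find strategies of these two kinds whose guarantees are arbitrarily close to $U$.

**Example 1.** Take $y_i'=-\frac12a_i+b$ with $|b|\le1$, two pursuers starting at $(-3,3)$, duration $6$, and cost $\min_i|y_i(T)|$. Both one-pursuer values equal $6$. If the evader announced its control in advance, the pursuers could obtain cost $0$.

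Suppose instead that the evader uses $b=1$ for a time $3.6$, after which $y_2\ge4.8$, and then looks at $y_1$. If $y_1\ge0$ it keeps $b=1$, and otherwise it switches to $b=-1$. In both cases the cost is at least $6/5$. We shall see that $6/5$ is the value.

## III. An upper envelope decomposition for the $m$ pursuer problem

Call $\psi:[0,T]\times Z\times\mathbb R^2\to[0,\infty]$ a *gap function* if, for each $(t,z)$, the function $\psi(t,z,p,q)$ is lower semicontinuous in $(p,q)$, nonincreasing in $p$ and nondecreasing in $q$. We first consider costs satisfying:

**(P)** $\Phi(t,z,y)=\max_{i,j}\phi_{ij}(t,z,y_i,y_j)$, where the $\phi_{ij}$ are finite gap functions, Lipschitz in $(p,q)$ uniformly in $(t,z)$.

Terms with $i=j$ are allowed. To each pair $(i,j)$ we attach a system controlled by the evader alone:
$$z'=f(s,z,b),\quad p'=g_i(s,z,p)+h_i(s,z,p,b),\quad q'=-g_j(s,z,q)+h_j(s,z,q,b). \tag{4}$$
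By comparison for scalar differential equations, for the same $b$ and any $a$,
$$y_i(t)\le p(t),\ \ y_j(t)\ge q(t)\quad\Longrightarrow\quad y_i(s)\le p(s),\ \ y_j(s)\ge q(s)\quad(s\ge t). \tag{5}$$
Define an optimal stopping operator along (4), and a product, by
$$(S_{ij}\psi)(t,z,p,q)=\sup_{b\in\mathcal B(t,z)}\ \sup_{t\le s\le T}\psi(s,z(s),p(s),q(s)),$$
$$(\psi*\chi)(t,z,p,q)=\sup_{\eta\in\mathbb R}\min\{\psi(t,z,p,\eta),\ \chi(t,z,\eta,q)\}.$$
These operations, and arbitrary suprema, preserve gap functions. Also $S_{ij}$ commutes with suprema and satisfies $S_{ij}\psi\ge\psi$. Concatenation of controls gives $S_{ij}S_{ij}=S_{ij}$. Put
$$w^1_{ij}=S_{ij}\phi_{ij},\qquad w^{n+1}_{ij}=\max\Big\{w^n_{ij},\ S_{ij}\big(\max_l\,w^n_{il}*w^n_{lj}\big)\Big\},\qquad w_{ij}=\sup_nw^n_{ij}. \tag{6}$$
Since the sequences increase with $n$, we have, for all $i,j,l$,
$$w_{ij}\ge\phi_{ij},\qquad S_{ij}w_{ij}=w_{ij},\qquad w_{il}*w_{lj}\le w_{ij}. \tag{7}$$

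**Theorem 3.1.** *Assume (H) and (P). Then the game has a value, and*
$$u(t,z,y)=\max_{i,j}\ w_{ij}(t,z,y_i,y_j).$$

**Remark 3.2.** The role of the product can be seen from (3). The Hamiltonian is convex as long as no $\partial_{y_l}u$ changes sign. The obstruction to an envelope formula therefore arises where two active terms, $w_{il}$ and $w_{lj}$, pull pursuer $l$ in opposite directions. The term $w_{il}*w_{lj}$ records what the evader gains from this conflict, and it again involves only two pursuers.

The proof rests on two lemmas. The first shows that, once these products are included, the pursuers can meet all the pairwise requirements at once. In it we fix $(t,z)$ and omit them.

**Lemma 3.3.** *Let $w_{ij}$ be gap functions with $w_{il}*w_{lj}\le w_{ij}$. Let $y_i^-\le y_i^+$, and suppose that $w_{ij}(y_i^+,y_j^-)\le c<\infty$ for all $i,j$. Define*
$$\bar y_j=\max\{\eta\in[y_j^-,y_j^+]:\ w_{ij}(y_i^+,\eta)\le c\ \text{ for all } i\}. \tag{8}$$
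*Then $w_{lj}(\bar y_l,\bar y_j)\le c$ for all $l,j$.*

*Proof.* The set in (8) contains $y_j^-$ and is closed, so the maximum exists.

Suppose that $w_{lj}(\bar y_l,\bar y_j)>c$. Since $w_{lj}(y_l^+,\bar y_j)\le c$, we have $\bar y_l<y_l^+$. By lower semicontinuity there is $\eta\in(\bar y_l,y_l^+]$ with $w_{lj}(\eta,\bar y_j)>c$. By maximality of $\bar y_l$ there is $i$ with $w_{il}(y_i^+,\eta)>c$. Hence
$$w_{ij}(y_i^+,\bar y_j)\ge(w_{il}*w_{lj})(y_i^+,\bar y_j)>c,$$
which contradicts (8). $\square$

**Lemma 3.4.** *Assume (H) and (P). Let $w_{ij}$ be any gap functions satisfying (7), and put $U=\max_{i,j}w_{ij}(t,z,y_i,y_j)$. For each step $\delta$, the pursuers have a sampled strategy ensuring $J\le U+C\delta$. The constant $C$ depends only on $T$ and on common bounds and Lipschitz constants in (H) and (P).*

*Proof.* We may assume $U<\infty$. Fix $b$ and put $s_k=t+k\delta$. We first construct a solution $\bar y$ of (1), with $\bar y(t)=y$ and control $\bar a$, such that
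$$w_{ij}(s_k,z(s_k),\bar y_i(s_k),\bar y_j(s_k))\le U\quad\text{for all } i,j,k. \tag{9}$$

Suppose this has been done up to $s_k$. Let $y_i^\pm(s)$ be the solutions issuing from $\bar y_i(s_k)$ with $a_i\equiv\mp1$. Then $(z,y_i^+,y_j^-)$ solves (4). By (7) and (9),
$$\phi_{ij}\le w_{ij}\le U\quad\text{at }(s,z(s),y_i^+(s),y_j^-(s)),\qquad s_k\le s\le s_{k+1}. \tag{10}$$
Define $\bar y(s_{k+1})$ by (8), at time $s_{k+1}$ and with $c=U$. Lemma 3.3 gives (9) at $s_{k+1}$. By the intermediate value theorem, each coordinate of this point is reached by a constant control. Take the least such constant as $\bar a_i$ on $[s_k,s_{k+1})$. It depends on $b$ only up to $s_{k+1}$.

Velocities are bounded, so $|\bar y_i-y_i^\pm|\le C\delta$ on each step. Then (10) and (P) give $\Phi(s,z(s),\bar y(s))\le U+C\delta$ for every $s$.

Now let the pursuers use $a=0$ on the first step and $a(s)=\bar a(s-\delta)$ afterwards. This is a sampled strategy. The function $G_i(\sigma)=g_i(\sigma,z(\sigma),\bar y_i(\sigma))$ is bounded and Lipschitz, so shifting the integration variable gives
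$$\Big|\int_t^sG_i(\sigma)\,(a_i(\sigma)-\bar a_i(\sigma))\,d\sigma\Big|\le C\delta .$$
Gronwall's inequality, applied to each coordinate separately, yields $|y_i-\bar y_i|\le C\delta$. The result follows from (P). $\square$

*Proof of Theorem 3.1.* Lemma 3.4 gives the pursuers' guarantee. For the evader we prove the following by induction on $n$:

> If $w^n_{ij}(t,z,p,q)>c$, then some strategy using $n-1$ observations ensures $J>c$ from every state $(z,y)$ with $y_i\le p$ and $y_j\ge q$.

For $n=1$, choose $b$ and $s$ with $\phi_{ij}(s,z(s),p(s),q(s))>c$ and apply (5).

Suppose that $w^{n+1}_{ij}(t,z,p,q)>c$. Either $w^n_{ij}(t,z,p,q)>c$ already, or there are $b,s,l,\eta$ with
$$w^n_{il}(s,z(s),p(s),\eta)>c,\qquad w^n_{lj}(s,z(s),\eta,q(s))>c .$$
The evader uses $b$ until time $s$ and observes whether $y_l(s)\ge\eta$. If so, (5) shows that the induction hypothesis applies to the pair $(i,l)$. If not, it applies to $(l,j)$. This proves the claim.

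Taking $p=y_i$ and $q=y_j$, the evader can ensure any cost below $\max_{i,j}w_{ij}(t,z,y_i,y_j)$. $\square$

The distance cost (2) is not of the form (P) in general. For identical pursuers it takes that form after sorting, and the iteration (6) then terminates.

Let $g_i=g$ and $h_i=h$ for all $i$, and write $S$ for the common operator $S_{ij}$. Define
$$\phi(t,z,p,q)=\sup_{\theta\in\Theta(t,z)}\big(\min\{\theta-p,\ q-\theta\}\big)^+,$$
$$W_1=S\phi,\qquad \psi_k=\max_{0<l<k}W_l*W_{k-l},\qquad W_k=S\psi_k\quad(k\ge2). \tag{11}$$
Values at $p=-\infty$ or $q=+\infty$ are understood as monotone limits.

**Theorem 3.5.** *Assume (H), identical pursuers, and the cost (2), with all the sets $\Theta(s,z)$ contained in one bounded interval. Order the initial positions as $y_1\le\dots\le y_m$, and put $y_0=-\infty$, $y_{m+1}=+\infty$. Then the game has a value, and*
$$u(t,z,y)=\max_{0\le i<j\le m+1}W_{j-i}(t,z,y_i,y_j), \tag{12}$$
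$$\min_{y\in\mathbb R^m}u(t,z,y)=W_{m+1}(t,z,-\infty,+\infty). \tag{13}$$
*The pursuers have sampled strategies ensuring $u+C\delta$, with $C$ independent of $m$. The evader can ensure any cost below $u$ using $m$ observations of the sorted positions.*

*Proof.* Add two fictitious pursuers starting at $y_0=-M$ and $y_{m+1}=M$. Velocities are bounded. So, for large $M$, these two stay on their respective sides of the real pursuers and of all the sets $\Theta$, and neither is ever nearest to a point of $\Theta$. One $M$ serves for any bounded set of initial positions. Consider the cost
$$\hat\Phi(s,z,y)=\max_{0\le i\le m}\phi(s,z,y_i,y_{i+1}).$$

Whatever the order of the real pursuers, each $\theta\in\Theta$ satisfies $y_i\le\theta<y_{i+1}$ for some $i$. Hence $\Phi\le\hat\Phi$. When the positions are sorted, one of these two pursuers is nearest to $\theta$, and so $\Phi=\hat\Phi$.

The cost $\hat\Phi$ satisfies (P), with $\phi_{i,i+1}=\phi$ and all other terms zero. Induction in (6) shows that $w^n_{ij}=0$ for $j\le i$. It also shows that $w^n_{ij}\le W_{j-i}$ for $j>i$, with equality when $j-i\le n$. By Theorem 3.1, the game with cost $\hat\Phi$ has value
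$$U_M=\max_{0\le i<j\le m+1}W_{j-i}(t,z,y_i,y_j).$$
Since $\Phi\le\hat\Phi$, the strategy of Lemma 3.4 ensures $U_M+C\delta$ in the original game. This part does not require sorted initial positions.

For the evader, give the fictitious pursuers the control $0$. The increasing rearrangement $y_{(0)}(s)\le\dots\le y_{(m+1)}(s)$ of a solution of (1) is again a solution. Indeed, each $y_{(i)}$ is Lipschitz, and $y_{(i)}'=y_l'$ almost everywhere on the set where $y_{(i)}=y_l$. So $y_{(i)}$ is driven by the control $a_l(s)$, where $l$ is the least index with $y_l(s)=y_{(i)}(s)$.

The evader can therefore apply the strategy of Theorem 3.1, with $n=m+1$, to the sorted positions. On these, $\hat\Phi=\Phi$. Thus $u=U_M$ for all large $M$, and letting $M\to\infty$ gives (12).

By (12), the left side of (13) is at least the right side. For the converse, let all the sets $\Theta$ lie in $[-K,K]$, and let $V$ bound $g+|h|$. Induction in (11) gives
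$$W_k(t,z,p,q)\le\big(K+V(T-t)-\max\{p,-q\}\big)^+ .$$
Apply Lemma 3.3 with the intervals $\{-M\}$ and $\{M\}$ for the fictitious pursuers, and $[-K-VT,K+VT]$ for the real ones. By the bound just given, all the numbers $w_{ij}(y_i^+,y_j^-)$ vanish except possibly $W_{m+1}(t,z,-M,M)$. The lemma gives initial positions at which $U_M$, and hence $u$, is at most this number. $\square$

**Remark 3.6.** Consider the terminal miss, with $Z=\mathbb R^d$ and $e$ bounded and Lipschitz. Then $W_k$ and $\psi_k$ are Lipschitz. Put
$$\mathcal LW=\partial_tW+\max_{b\in B}\big\{f\cdot D_zW+(h+g)|_{p}\,\partial_pW+(h-g)|_{q}\,\partial_qW\big\}.$$
Standard dynamic programming [5] shows that, in the viscosity sense,
$$-\mathcal LW_1=0,\qquad \min\{-\mathcal LW_k,\ W_k-\psi_k\}=0\quad(k\ge2),$$
with terminal data $\phi$ and $\psi_k$. So the nonconvex equation (3) is replaced by $m+1$ successive problems with a convex Hamiltonian in $d+2$ variables.

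Neither $S$ nor $*$ increases uniform errors. If each stage of (11) is computed within $\varepsilon$, then (12) gives the value within $(m+1)\varepsilon$.

## IV. Examples and tests of the hypotheses

### Test 1: linear interception

Let the pursuers obey $x_i'=Ax_i+Fa_i$ and the evader $x_e'=A_ex_e+F_eb$, with states of any dimension and scalar controls in $[-1,1]$. The cost is $\min_i|\pi_ex_e(T)-\pi x_i(T)|$, where $\pi$ and $\pi_e$ are row vectors. As usual [10], [13], we pass to the predicted misses
$$y_i(s)=\pi_ee^{A_e(T-s)}x_e(s)-\pi e^{A(T-s)}x_i(s).$$
After absorbing signs into the controls, the game becomes
$$y_i'=-g(s)a_i+h(s)b,\qquad J=\min_i|y_i(T)|, \tag{14}$$
with $g(s)=|\pi e^{A(T-s)}F|$ and $h(s)=|\pi_ee^{A_e(T-s)}F_e|$.

We solve (14) for arbitrary nonnegative Lipschitz $g$ and $h$, so the advantage may change sides any number of times. Put
$$P(t)=\int_t^Tg(s)\,ds,\qquad E(t)=\int_t^Th(s)\,ds.$$
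Fix $r\ge0$ and let $R=r+P+E$. Start from $c_1=0$ and $t_1=+\infty$. For $k\ge2$ define
$$\lambda_k=\min_{0<l<k}(c_l+c_{k-l}),\qquad t_k=\sup\{s\in[0,T]:E(s)-P(s)>r+\lambda_k\},\qquad c_k=E(t_k). \tag{15}$$
If the set in (15) is empty, put $t_k=-\infty$ and $c_k=+\infty$.

**Theorem 4.1.** *In the game (14), $u(t,y)\le r$ if and only if the following holds for every $k\le m+1$ with $t<t_k$:*

> *Every closed interval of length $2(r+P(t)+c_k)$ contained in $[-R(t),R(t)]$ contains at least $k$ of the $y_i$, counted with multiplicity.*

*Some placement of $m$ pursuers at time $t$ has value at most $r$ if and only if $t\ge t_{m+1}$.*

*Proof.* For $0\le c\le E(t)$, let $\Omega(t,c)$ be the set of pairs $(p,q)$ such that the open interval from $p$ to $q$ contains a closed subinterval of $[-R(t),R(t)]$ of half-length $r+P(t)+c$. The centres of such subintervals of $[-R(t),R(t)]$ are the points of modulus at most $E(t)-c$. Hence $\Omega(t,c)$ is given by
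$$q-p>2(r+P(t)+c),\qquad \max\{p,-q\}<E(t)-P(t)-r-2c. \tag{16}$$

Between times $t$ and $s$, system (4) increases $p$ and decreases $q$ by $P(t)-P(s)$. It also translates both by a common amount, which may be any number of modulus at most $E(t)-E(s)$. So, for $t\le s$ and $c\le E(s)$,
$$(p,q)\text{ can be steered from time } t \text{ into }\Omega(s,c)\iff(p,q)\in\Omega(t,c). \tag{17}$$

We claim that
$$\{(p,q):W_k(t,p,q)>r\}=\begin{cases}\Omega(t,c_k),&t<t_k,\\ \emptyset,&t\ge t_k.\end{cases} \tag{18}$$
For $k=1$ this follows from (17), because $\{\phi(T,\cdot)>r\}=\Omega(T,0)$ and $\phi=0$ before time $T$.

Let $k\ge2$, and denote by $O_k$ the set in (15). It is relatively open and does not contain $T$. If it is nonempty, then $t_k\notin O_k$, and continuity gives
$$c_k=r+P(t_k)+\lambda_k\ge\lambda_k. \tag{19}$$

Let $I$ be the intersection of the open interval $(p,q)$ with $[-R(s),R(s)]$. By induction, $(W_l*W_{k-l})(s,p,q)>r$ holds exactly when $s<\min\{t_l,t_{k-l}\}$ and $I$ contains two disjoint closed intervals of half-lengths $r+P(s)+c_l$ and $r+P(s)+c_{k-l}$, in this order. The second condition means
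$$|I|>2\big(2r+2P(s)+c_l+c_{k-l}\big).$$
Since $|I|\le2R(s)$, it forces $E(s)-P(s)>r+c_l+c_{k-l}$. By (19) for the smaller indices, it therefore implies the first condition.

Put $c(s)=r+P(s)+\lambda_k$. We have shown that $\psi_k(s,p,q)>r$ exactly when $|I|>2(r+P(s)+c(s))$. Comparing with (16), this is equivalent to $s\in O_k$ and $(p,q)\in\Omega(s,c(s))$. By (17),
$$\{W_k(t,\cdot)>r\}=\bigcup_{s\in O_k,\ s\ge t}\Omega(t,c(s)).$$
The union is empty if $t\ge t_k$. Otherwise, by (19), we have $c(s)\ge c_k$ on $O_k$, and $c(s)\to c_k$ as $s\uparrow t_k$ in $O_k$. The inequalities (16) are strict, so the union is $\Omega(t,c_k)$. This proves (18).

For $k\le m+1$, a closed interval contains fewer than $k$ of the sorted $y_i$ exactly when it lies in $(y_i,y_{i+k})$ for some $0\le i\le m+1-k$. The two assertions now follow from (12), (13) and (18). $\square$

For given $r$, the test requires the times $t_2,\dots,t_{m+1}$, values of $P$ and $E$, and $O(m^2)$ arithmetic operations. For $m=1$ it returns the classical formula
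$$u=\max\Big\{|y|+E(t)-P(t),\ \max_{s\ge t}\big(E(s)-P(s)\big)\Big\}.$$

We return to the dynamics of Example 1, now with any $m$. Put $\tau=T-t$ and
$$\kappa_1=0,\qquad\kappa_k=2+2\min_{0<l<k}(\kappa_l+\kappa_{k-l}).$$
This sequence begins $0,2,6,10,18$ and is strictly increasing, by induction. Recursion (15) gives $c_k=T-t_k=\kappa_kr$ for $k\ge 2$ when $\kappa_kr<T$, and $t_k=-\infty$ otherwise. By (16) and (18),
$$W_k=\left(\min\left\{\frac{\tau}{\kappa_k},\ \frac{q-p-\tau}{2+2\kappa_k},\ \frac{\tau/2-\max\{p,-q\}}{1+2\kappa_k}\right\}\right)^+,$$
where the first entry is omitted for $k=1$. For $\tau=6$ and $y=(-3,3)$, the terms of (12) with $j-i=1,2,3$ equal $0$, $6/5$ and $1$ respectively. So the value in Example 1 is $6/5$.

**Remark 4.2.** By (13), the least value for $m$ pursuers in this game is $\tau/\kappa_{m+1}$. At a position where it is attained, with $\tau>0$ and $m\ge2$, every proper sub-team has value at least $\tau/\kappa_m$, which is strictly larger. Thus (12) applies where no envelope of sub-team values gives the value.

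### Test 2: guarding a closed curve

The evader moves with speed at most $1$ in a closed set $Z\subset\mathbb R^d$, any two points of which are joined by a rectifiable path in $Z$. Let $\gamma:\mathbb R\to Z$ be $L$-periodic. For example, $\gamma$ may parametrize the boundary of a polygon $Z$ by arc length. The pursuers move on $\mathbb R/L\mathbb Z$ with speed at most $v>0$.

We say that the pursuers *guard* the curve if, for each initial position of the evader, they have initial positions and a non-anticipative strategy on $[0,\infty)$ such that, whenever $z(s)=\gamma(\theta)$, some $y_i(s)\equiv\theta \pmod L$.

By a *tree* we mean a finite rooted tree, with vertices placed in $Z$, in which every vertex other than a leaf has a left and a right child. The length of an edge is the shortest path distance in $Z$ between its ends. The leaves, from left to right, are placed at $\gamma(\theta_1),\dots,\gamma(\theta_k)$, where the real numbers $\theta_i$ are part of the data.

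Let $D_i$ be the distance along the tree from leaf $i$ to leaf $i+1$, where leaf $k+1$ means leaf $1$. For an integer $\nu\ge1$, call the tree *$\nu$-fast* if, with $\theta_{k+1}=\theta_1+\nu L$,
$$vD_i<\theta_{i+1}-\theta_i,\qquad i=1,\dots,k. \tag{20}$$

**Theorem 4.3.** *A team of $m\ge1$ pursuers of speed $v$ guards the curve if and only if, for every $\nu\ge1$, every $\nu$-fast tree has at most $\nu m$ leaves.*

For $m=1$, trees with two leaves and $\nu=1$ give the lower bound of [15, Theorem 3.1] for a guard confined to the curve.

*Proof.* *Necessity.* Take a $\nu$-fast tree with $k>\nu m$ leaves, and start the evader at its root. Let $e_i$ be the distance along the tree from the root to leaf $i$. Since $D_k=e_1+e_k$, the interval $[\theta_1-ve_1,\ \theta_k+ve_k]$ has length less than $\nu L$. It therefore contains fewer than $k$ lifts of pursuers to $\mathbb R$.

Suppose the left subtree has $l$ leaves. By (20), the subintervals
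$$[\theta_1-ve_1,\ \theta_l+ve_l],\qquad[\theta_{l+1}-ve_{l+1},\ \theta_k+ve_k]$$
are disjoint. One of them contains fewer lifts than its subtree has leaves, and the evader runs to the root of that subtree. As it runs, the interval shrinks at speed $v$ at both ends, so no lift enters it. Repeating this, the evader reaches some $\gamma(\theta_i)$ with no lift at $\theta_i$.

*Sufficiency.* Take $\Theta(z)=\gamma^{-1}(z)$, $g=v$ and $h=0$, and define $\phi$ and $W_k$ by (11) with $T=\infty$. These are time-independent gap functions, unchanged when $p$ and $q$ are both shifted by $L$. The function $\phi$ is finite and Lipschitz in $(p,q)$.

We claim that $W_k(z,p,q)>0$ implies the existence of a tree with $k$ leaves which satisfies (20) for $i<k$, and
$$p+ve_1<\theta_1,\qquad\theta_k+ve_k<q. \tag{21}$$
Here $e_i$ is the length of the route from $z$ to the root and then along the tree to leaf $i$.

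For $k=1$ this follows from the definition of $S\phi$. For $k\ge2$, the evader can reach a state $(z',p',q')$ of (4) at which $W_l(z',p',\eta)$ and $W_{k-l}(z',\eta,q')$ are positive, for some $l$ and $\eta$. Join the two corresponding trees at a root placed at $z'$. The two inequalities involving $\eta$ give (20) for $i=l$, and the other two give (21). This proves the claim.

Put $\phi_{i,i+1}=\phi$ for $i<m$ and $\phi_{m1}(z,p,q)=\phi(z,p,q+L)$, with all other terms zero. The resulting cost satisfies (P). Extend the positions by $y_{i+m}=y_i+L$. Every $\theta$ lies in some $[y_i,y_{i+1})$, so this cost bounds the distance modulo $L$ from each $\theta\in\Theta(z)$ to the nearest pursuer. Define
$$w_{ij}(z,p,q)=\sup\{W_{j-i+\mu m}(z,p,q+\mu L):\ \mu\in\mathbb Z,\ j-i+\mu m\ge1\}.$$
By periodicity and the inequality $W_l*W_{l'}\le W_{l+l'}$, this family satisfies (7) on every finite horizon.

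Suppose that $w_{ij}(z,L,0)>0$. The claim gives a tree with $k=j-i+\mu m$ leaves and
$$L+ve_1<\theta_1\le\theta_k<\mu L-ve_k .$$
Then $\nu=\mu-1\ge1$ and $k>\nu m$. Also $\theta_1+\nu L-\theta_k>v(e_1+e_k)\ge vD_k$. The tree is thus $\nu$-fast, contrary to the hypothesis.

Hence $w_{ij}(z,L,0)=0$ for all $i,j$. Lemma 3.3, applied to $[0,L]^m$, gives initial positions at which all the $w_{ij}$ vanish. By Lemma 3.4, for each $n$ some strategy from these positions keeps the cost at most $1/n$ on $[0,n]$.

Regard strategies as maps from evader paths to pursuer paths, with the topology of locally uniform convergence for each evader path. By the Arzelà-Ascoli and Tychonoff theorems, the non-anticipative strategies form a compact set. Those with cost at most $1/n$ on $[0,n]$ form nested nonempty closed subsets. Any strategy in their intersection guards the curve. $\square$

### Test 3: different pursuers, and planar pursuers

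We end by examining the two structural hypotheses of Theorem 3.5.

Suppose first that identical pursuers move freely in the plane, that $\Theta$ is a finite planar set at time $T$ and empty before, and that $T$ is large. The value is then the optimal radius in the Euclidean $m$-centre problem, which is NP-hard [25].

For scalar pursuers that are not identical, hardness appears already in the linear game. The reduction is of a type familiar from barrier coverage [24].

**Proposition 4.4.** *In (14), allow each pursuer its own coefficient $g_i$, with $g_i$ and $h$ continuous and piecewise linear. It is strongly NP-hard to distinguish $u=0$ from $u\ge1/(2m)$.*

*Proof.* Take $t=0$ and $T=3$, and build the coefficients from tent functions. Let $g_i$ have integral $\mu_i$ on $[0,1]$, vanish on $[1,2]$, and have integral $\rho_i$ on $[2,3]$. Let $h$ be supported in $[1,2]$, with integral $\Lambda$. The players then move in turn. Thus $u\le r$ exactly when $[-\Lambda,\Lambda]$ can be covered by intervals of lengths $2(\rho_i+r)$ with centres within $\mu_i$ of the $y_i$.

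We reduce from 3-Partition, which is strongly NP-complete [23]. Given positive integers $n_1,\dots,n_{3N}$ with sum $N\sigma$, each strictly between $\sigma/4$ and $\sigma/2$, it asks whether they can be divided into $N$ groups of sum $\sigma$.

Put $2\Lambda=N\sigma+N-1$, and divide $[-\Lambda,\Lambda]$ into $N$ slots of length $\sigma$ separated by unit intervals. At the centre of each separator place a pursuer with $\mu_i=0$ and $\rho_i=1/2$. At the origin place $3N$ mobile pursuers with $\mu_i=\Lambda$ and $\rho_i=n_i/2$. A solution of the partition problem gives $u=0$.

Conversely, suppose a covering exists with $r<1/(2m)$. Its total length exceeds $2\Lambda$ by less than $1$. So no mobile interval contains a separator, and each meets at most one slot. The integers $n_i$ whose intervals meet a given slot have sum at least $\sigma-2rm>\sigma-1$, and hence at least $\sigma$. Their total is $N\sigma$, so each of these sums equals $\sigma$. $\square$

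## References

[1] A. Festa and R. B. Vinter, A decomposition technique for pursuit evasion games with many pursuers, *Proc. 52nd IEEE CDC*, 2013; arXiv:1302.6431.

[2] A. Festa and R. B. Vinter, Decomposition of differential games, arXiv:1409.4624.

[3] R. Isaacs, *Differential Games*, Wiley, 1965.

[4] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.

[5] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations*, Birkhäuser, 1997.

[6] S. S. Kumkov, S. Le Ménec and V. S. Patsko, Zero-sum pursuit-evasion differential games with many objects: survey of publications, *Dyn. Games Appl.* 7 (2017).

[7] T. Zhao and Z. Ji, Helly numbers of reach-avoid games, arXiv:2612.25999.

[8] M. Chen, S. L. Herbert, M. S. Vashishtha, S. Bansal and C. J. Tomlin, Decomposition of reachable sets and tubes for a class of nonlinear systems, *IEEE Trans. Automat. Control* 63 (2018).

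[9] D. Hirsch, W. Sharpless and S. Herbert, Exact decomposition of value functions for two-player games in Hamilton-Jacobi reachability, arXiv:2608.27654.

[10] S. Gutman, On optimal guidance for homing missiles, *J. Guidance and Control* 2 (1979).

[11] S. Le Ménec, Linear differential game with two pursuers and one evader, in *Advances in Dynamic Games*, Birkhäuser, 2011.

[12] S. Y. Hayoun and T. Shima, A two-on-one linear pursuit-evasion game with bounded controls, *J. Optim. Theory Appl.* 174 (2017).

[13] S. A. Ganebny, S. S. Kumkov, S. Le Ménec and V. S. Patsko, Model problem in a line with two pursuers and one evader, *Dyn. Games Appl.* 2 (2012).

[14] S. Y. Hayoun and T. Shima, On guaranteeing point capture in linear n-on-1 endgame interception engagements with bounded controls, *Automatica* 85 (2017).

[15] Z. Abel, H. Akitaya, E. D. Demaine, M. L. Demaine, A. Hesterberg, J. S. Ku and J. Lynch, Escaping a polygon, arXiv:2007.08965.

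[16] M. Otte and R. Groß, Multi-defender single-attacker perimeter defense game on a cylinder: special case in which the attacker starts at the boundary, arXiv:2602.11977.

[17] D. M. Topkis, The structure of sublattices of the product of n lattices, *Pacific J. Math.* 65 (1976).

[18] K. A. Baker and A. F. Pixley, Polynomial interpolation and the Chinese remainder theorem for algebraic systems, *Math. Z.* 143 (1975).

[19] B. Aspvall, M. F. Plass and R. E. Tarjan, A linear-time algorithm for testing the truth of certain quantified Boolean formulas, *Inform. Process. Lett.* 8 (1979).

[20] F. Börner, A. Bulatov, H. Chen, P. Jeavons and A. Krokhin, The complexity of constraint satisfaction games and QCSP, *Inform. and Comput.* 207 (2009).

[21] A. G. Chentsov, On a game problem of converging at a given instant of time, *Math. USSR Sbornik* 28 (1976).

[22] N. Cohen, F. Mc Inerney, N. Nisse and S. Pérennes, Study of a combinatorial game in graphs through linear programming, *Algorithmica* 82 (2020).

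[23] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[24] J. Czyzowicz et al., On minimizing the maximum sensor movement for barrier coverage of a line segment, *Proc. ADHOC-NOW*, 2009.

[25] N. Megiddo and K. J. Supowit, On the complexity of some common geometric location problems, *SIAM J. Comput.* 13 (1984).
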